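# Optimal tail bounds and moderate deviations for uniform projections of log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isotropic log-concave distribution on $\mathbb R^n$ is projected onto a uniform random subspace of fixed dimension $k$. For $\varepsilon\ge C/n$, we show that the projection is more than $\varepsilon$ away from the standard Gaussian law in total variation with probability at most $\exp(-c\min\{n^2\varepsilon^2,n\varepsilon^{2/3}\})$, and at most $\exp(-cn\sqrt\varepsilon)$ if the distribution is symmetric. Both exponents are of optimal order. For $1/n\ll\varepsilon\ll1$ we determine the moderate deviations of the projected density in $L^1(\mathbb R^k)$. For $k=1$ it follows that, on the logarithmic scale, the simplex has the largest measure of non-Gaussian directions when $n^{-3/4}\ll\varepsilon\ll1$. Among symmetric distributions the cross-polytope does so when $1/n\ll\varepsilon\ll1$. The proofs rest on an expansion of the projected density to arbitrary order, and they use the recent solution of the Kannan–Lovász–Simonovits conjecture.

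**Keywords.** Central limit theorem for convex bodies, $\ell_p^n$-ball, moderate deviations, random projection, Stiefel manifold

**MSC:** 52A23, 60F10

## 1 Introduction

By Klartag's central limit theorem [16], most low-dimensional marginals of a high-dimensional isotropic convex body are nearly Gaussian. This statement involves two small quantities, the accuracy of the approximation and the measure of the exceptional subspaces. We determine how the second depends on the first.

Fix $k\in\mathbb N$, and for $n\ge k$ let $V$ be uniformly distributed on the Stiefel manifold $\{V\in\mathbb R^{k\times n}:VV^T=I_k\}$. Let $X$ be a log-concave random vector in $\mathbb R^n$ which is isotropic, that is, centred with identity covariance. Write $\mu_{VX}$ for the image of the law of $X$ under $V$. This is a random probability measure on $\mathbb R^k$. Let $f_V$ be its density, let $\phi$ be the standard Gaussian density on $\mathbb R^k$, and let
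$$d_V:=\tfrac12\|f_V-\phi\|_{L^1}$$
be their total variation distance. How large can $\mathbb P(d_V>\varepsilon)$ be, and what does $f_V$ look like on this event?

Earlier work treats the two ends of the range of $\varepsilon$. Deviations of constant size are described by large deviation principles (LDPs) for $\mu_{VX}$ at speed $n$, with rate functions of the form $-\frac12\log\det(I_k-AA^T)$. These were found by Johnston, Kabluchko and Prochno [12] for the cube, by Kabluchko and Prochno [13] for product measures and $\ell_p^n$-balls, and by Kaufmann, Sambale and Thäle [15] for $p$-radial distributions. The last paper is our starting point. All three rely on a representation by independent coordinates.

At the other end, for $k=1$, the typical Kolmogorov distance is at most $C/n$. Klartag and Sodin [20] proved this for independent coordinates with bounded fourth moments, with the tail bound $2\exp(-c\sqrt{n\varepsilon})$. Under a Poincaré inequality, Bobkov, Chistyakov and Götze [6] obtained the tail bound $2\exp(-c\sqrt{n\varepsilon/\log n})$, and $2\exp(-cn\varepsilon)$ for a single value of the characteristic function. Klartag [18] recently proved the rate $C/n$ in mean square for all isotropic log-concave $X$. In between there is the classical bound $2\exp(-cn\varepsilon^2)$ for a Lipschitz test function, which comes from concentration on the sphere (see [2]). For unconditional log-concave $X$ more is known: the Kolmogorov distance in direction $\theta$ is at most $C\sum_i\theta_i^4$ [17], which gives the exponent $n\sqrt\varepsilon$ in that class and metric.

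We show that the correct exponent for all isotropic log-concave distributions is $\min\{n^2\varepsilon^2,n\varepsilon^{2/3}\}$, and that it is $n\sqrt\varepsilon$ for all symmetric ones. For example, the marginals of an isotropic symmetric convex body are within $C/n$ of the Gaussian law in total variation, outside a set of measure $e^{-\sqrt n}$. We then find the exact logarithmic asymptotics for $1/n\ll\varepsilon\ll1$. At these speeds they depend on $X$ only through its third moments, or its fourth moments in the symmetric case. For the $p$-radial distributions of [15] this gives an LDP at every speed strictly between $\sqrt n$ and $n$.

Several ideas are borrowed. Iterating a Gaussian Sobolev inequality and then applying Latała's estimate [21] is the method of Adamczak and Wolff [1]; see also [7]. High moments of the characteristic function are expressed through independent copies of $X$ as in [6]. The transition we find at $\varepsilon=n^{-3/4}$ is of the kind discovered by Nagaev [23] for independent stretched exponential summands. For Gaussian chaoses, deviations of the two competing types were studied separately in [22] and [25]. The deep geometric inputs are the slicing theorem [19] and the dimension-free Poincaré inequality conjectured by Kannan, Lovász and Simonovits. For the latter we rely on the preprint of Bizeul, Klartag and Lehec [5], which builds on a criterion of Song and Zhang; see also [3].

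Section 2 collects notation and the results we quote. The theorems are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product of vectors, matrices and tensors, and $\|\cdot\|_{\rm op}$ for the operator norm. For a random element $\xi$ we put $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. Constants $c,C>0$ may change from line to line. They may depend on $k$ and on the orders of the tensors and expansions involved, but never on $n$ or $X$. The notation $a_n\ll b_n$ means $a_n/b_n\to0$. The letters $g,g',g_1,g_2,\dots$ denote independent standard Gaussian vectors.

In any dimension, the Hermite tensors $H_j(x)$ are the symmetric tensors defined by
$$e^{\langle z,x\rangle-|z|^2/2}=\sum_{j\ge0}\frac1{j!}\langle H_j(x),z^{\otimes j}\rangle .$$
For a tensor $S$ of order $j$ let $P_S(x)=\langle S,H_j(x)\rangle$. Put $M_j=\mathbb EH_j(X)$. Then $M_0=1$, $M_1=0$, $M_2=0$, and
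$$\langle M_3,z^{\otimes3}\rangle=\mathbb E\langle X,z\rangle^3,\qquad \langle M_4,z^{\otimes4}\rangle=\mathbb E\langle X,z\rangle^4-3|z|^4 .$$
If $X$ is symmetric, then $M_3=0$. Let $\mathrm{Sym}^j$ be the space of symmetric tensors of order $j$ over $\mathbb R^k$. Applying $A\in\mathbb R^{k\times n}$ to every index of $M_j$ gives $A^{\otimes j}M_j\in\mathrm{Sym}^j$. For $S\in\mathrm{Sym}^j$ define
$$h_S:=\frac1{j!}P_S\,\phi,\qquad\text{so that}\qquad\int e^{i\langle\xi,x\rangle}h_S(x)\,dx=\frac{i^j}{j!}\langle S,\xi^{\otimes j}\rangle e^{-|\xi|^2/2}.\tag{2.1}$$

**Proposition 2.1.** *Let $X$ be isotropic and log-concave in $\mathbb R^n$.*

(a) [5, Theorem 1.1] *For locally Lipschitz $F$ with $\mathbb EF(X)^2<\infty$, we have $\operatorname{Var}F(X)\le C\,\mathbb E|\nabla F(X)|^2$.*

(b) [19] *The density of $X$ is bounded by $C^n$.*

(c) [10, Theorem 7] *For a polynomial $P$ of degree at most $j$ and $s\ge1$, we have $\|P(X)\|_s\le C_{j,s}\|P(X)\|_1$.*

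**Proposition 2.2.**

(a) (Maurey–Pisier [24]) *If $F$ is a smooth map into a finite-dimensional normed space, $F(g)$ is integrable and $q\ge1$, then $\|F(g)-\mathbb EF(g)\|_q\le\frac\pi2\|\partial_{g'}F(g)\|_q$.*

(b) (Latała [21]) *For a tensor $T$ of order $a$ and $q\ge2$,*
$$\|\langle T,g_1\otimes\dots\otimes g_a\rangle\|_q\le C_a\sum_{\pi}q^{\#\pi/2}\sup\Big\langle T,\bigotimes_{E\in\pi}S_E\Big\rangle .$$
*Here $\pi$ runs over the partitions of $\{1,\dots,a\}$, and the supremum is over tensors $S_E$ with indices in $E$ and $|S_E|\le1$.*

(c) [26] *Let $A_i$ be $n_1\times n_2$ matrices such that $\sum A_iA_i^T$ and $\sum A_i^TA_i$ have operator norm at most $v$. Then $\mathbb P(\|\sum_i\langle g,e_i\rangle A_i\|_{\rm op}\ge t)\le(n_1+n_2)e^{-t^2/(2v)}$.*

(d) (Boué–Dupuis [8]) *For a standard Brownian motion $B$ and bounded measurable $F$,*
$$-\log\mathbb Ee^{-F(B_1)}=\inf_u\mathbb E\Big[F\Big(B_1+\int_0^1u_s\,ds\Big)+\frac12\int_0^1|u_s|^2ds\Big],$$
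*where $u$ runs over the progressively measurable square-integrable processes.*

Let $G$ be a $k\times n$ standard Gaussian matrix. We realize $V$ through the polar decomposition
$$G=\sqrt n\,\Sigma V,\qquad\Sigma=(GG^T/n)^{1/2},\tag{2.2}$$
in which $\Sigma$ and $V$ are independent.

Finally, let $p\in[1,\infty)$, write $|\cdot|_p$ for the $\ell_p^n$-norm, and let $\eta\in\mathbb R^n$ have independent coordinates with density proportional to $e^{-|x|^p/p}$. Given an independent $W_n\ge0$, the law of $\eta/(|\eta|_p^p+W_n)^{1/p}$ is a *$p$-radial distribution* [4, 15]. The direction $\eta/|\eta|_p$ follows the cone measure and is independent of $|\eta|_p$. The uniform distribution on the $\ell_p^n$-ball is $p$-radial.

## 3 Main Results

The first theorem answers the question about the size of the exceptional set.

**Theorem 3.1.** *For each $k$ there are $c,C>0$ such that, for all $n\ge k$, all isotropic log-concave $X$ in $\mathbb R^n$ and all $\varepsilon\ge C/n$,*
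$$\mathbb P(d_V>\varepsilon)\le\exp\big(-c\min\{n^2\varepsilon^2,\,n\varepsilon^{2/3}\}\big).$$
*If $M_3=0$, in particular if $X$ is symmetric, then*
$$\mathbb P(d_V>\varepsilon)\le\exp\big(-cn\sqrt\varepsilon\,\big).$$

Behind it is an expansion of $f_V$ whose small parameter is set by the required confidence level.

**Theorem 3.2.** *For each $k$ and each integer $r\ge2$ there is $C>0$ such that, for all $n\ge k$, all isotropic log-concave $X$ in $\mathbb R^n$ and all $q\ge\sqrt n$, with probability at least $1-e^{-q}$,*
$$\Big\|f_V-\phi-\sum_{j=3}^rh_{V^{\otimes j}M_j}\Big\|_{L^1}\le C\Big(\frac qn\Big)^{(r+1)/2}.$$

For the exact asymptotics, let $X=X^{(n)}$ be any sequence of isotropic log-concave vectors in $\mathbb R^n$, and let $q=q_n$ be a speed. We consider two settings. In both, $A\in\mathbb R^{k\times n}$ and $Z\in\mathrm{Sym}^3$.

**(A)** Here $1\ll q\ll n$. Put $r=3$, $\lambda=\sqrt{nq}+q^{3/2}$, $m=\mathbb E[|X|^2X]$ and
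$$\Xi_n(A,Z)=\lambda^{-1}\Big(q^{3/2}A^{\otimes3}M_3+3\sqrt q\,\operatorname{sym}(Am\otimes I_k)+\sqrt{6q}\,|M_3|\,Z\Big),$$
where $\operatorname{sym}$ averages over the permutations of the indices.

**(B)** Here $M_3=0$ and $\sqrt n\ll q\ll n$. Put $r=4$, $\lambda=q^2$ and $\Xi_n(A,Z)=A^{\otimes4}M_4$.

For $\Gamma\subseteq L^1(\mathbb R^k)$ let $\Gamma_\delta$ be its open $\delta$-neighbourhood, and define
$$\zeta_n:=\frac{n^{r/2}}\lambda(f_V-\phi),\qquad J_n(\Gamma):=\inf\Big\{\frac{|A|^2+|Z|^2}2:\ h_{\Xi_n(A,Z)}\in\Gamma\Big\}.$$
No relation between different dimensions is assumed, so the rate has to depend on $n$.

**Theorem 3.3.** *Fix $k$ and assume (A) or (B). For all $\delta,L>0$ and all sufficiently large $n$, every Borel set $\Gamma\subseteq L^1(\mathbb R^k)$ satisfies*
$$\frac1q\log\mathbb P(\zeta_n\in\Gamma)\le-\min\{J_n(\Gamma_\delta),L\}+\delta$$
*and, provided that $J_n(\Gamma)\le L$,*
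$$\frac1q\log\mathbb P(\zeta_n\in\Gamma_\delta)\ge-J_n(\Gamma)-\delta .$$

The cost $\frac12|A|^2$ is the leading term of the log-determinant in [13, 15]. The variable $Z$ has no counterpart there, and it matters only when $q=O(\sqrt n)$.

For $k=1$ the variational problem can be solved. With $N$ a standard Gaussian variable, put
$$c_j=\frac{\mathbb E|H_j(N)|}{2\cdot j!},\qquad s_j(X)=\max_{|\theta|=1}|\langle M_j,\theta^{\otimes j}\rangle|,\qquad v(X)=\frac{6|M_3|^2+9|m|^2}n .$$
Thus $s_3$ and $s_4$ are the largest absolute skewness and excess kurtosis of a marginal. We use the convention $1/0=\infty$.

**Corollary 3.4.** *Let $k=1$, let $X^{(n)}$ be isotropic and log-concave, let $1/n\ll\varepsilon_n\ll1$, and put $\Pi_n=\mathbb P(d_V>\varepsilon_n)$.*

(i) *If $\varepsilon_n\ll n^{-3/4}$ and $v(X^{(n)})\to v$, then $\dfrac{\log\Pi_n}{n^2\varepsilon_n^2}\to-\dfrac1{2c_3^2v}$.*

(ii) *If $\varepsilon_n\gg n^{-3/4}$ and $s_3(X^{(n)})\to s$, then $\dfrac{\log\Pi_n}{n\varepsilon_n^{2/3}}\to-\dfrac1{2(c_3s)^{2/3}}$.*

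(iii) *If $M_3=0$ and $s_4(X^{(n)})\to s$, then $\dfrac{\log\Pi_n}{n\sqrt{\varepsilon_n}}\to-\dfrac1{2\sqrt{c_4s}}$.*

(iv) *If the coordinates are independent centred standard exponential variables and $\varepsilon_n=c_3xn^{-3/4}$ with $x>0$ fixed, then*
$$\frac{\log\Pi_n}{\sqrt n}\to-\min_{y\ge0}\Big\{\frac{y^2}2+\frac{(x-2y^3)^2}{120}\Big\}.$$

The distribution in (iv) has $v=60$ and $s_3=2$, and the cube has $s_4=6/5$. Hence both exponents in Theorem 3.1 are of optimal order throughout $1/n\ll\varepsilon\ll1$. This holds for every $k$, since passing to the first row of $V$ cannot increase $d_V$.

The restriction $\varepsilon\ge C/n$ is also needed. For the cube, the characteristic function of the marginal in direction $\theta$ satisfies, at the point $1$,
$$\prod_i\frac{\sin(\sqrt3\theta_i)}{\sqrt3\theta_i}\le\exp\Big(-\frac12-\frac1{20}\sum_i\theta_i^4\Big).$$
Therefore $d_V\ge c/n$ for every $V$.

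**Corollary 3.5.** *Let $k=1$. If $n^{-3/4}\ll\varepsilon_n\ll1$, the supremum over all isotropic log-concave $X$ in $\mathbb R^n$ satisfies*
$$\sup_X\log\mathbb P(d_V>\varepsilon_n)=-(1+o(1))\,\frac n2\Big(\frac{\varepsilon_n}{2c_3}\Big)^{2/3},$$
*and the uniform distribution on an isotropic simplex has these asymptotics. If $1/n\ll\varepsilon_n\ll1$, the supremum over the symmetric ones is*
$$-(1+o(1))\,\frac n2\Big(\frac{\varepsilon_n}{3c_4}\Big)^{1/2},$$
*and the uniform distribution on the isotropic cross-polytope has these asymptotics.*

We close with the distributions of [15], which need not be log-concave. Let $\omega_n$ be the factor that makes the uniform distribution on the $\ell_p^n$-ball isotropic, and let $\kappa_p=\Gamma(5/p)\Gamma(1/p)\Gamma(3/p)^{-2}-3$.

**Theorem 3.6.** *Fix $k$ and $p\in[1,\infty)$, and let $\sqrt n\ll q\ll n$. Let $Y^{(n)}$ be $p$-radial, and suppose that $R_n:=|Y^{(n)}|_p/a_n\to1$ in probability for some numbers $a_n>0$. Put $X=\omega_nY^{(n)}/a_n$, and let $\phi_n$ be the density of $R_nN_k$, where $N_k$ is an independent standard Gaussian vector in $\mathbb R^k$. Then $(n/q)^2(f_V-\phi_n)$ satisfies an LDP in $L^1(\mathbb R^k)$ with speed $q$ and good rate function*
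$$J(h)=\inf\Big\{\frac12\sum_{j\ge1}|x_j|^2:\ x_j\in\mathbb R^k,\ \ h=\frac{\kappa_p}{24}\sum_{j\ge1}\partial_{x_j}^4\phi\Big\}.$$
*For the uniform distribution and the cone measure, with $a_n=1$, one may replace $\phi_n$ by $\phi$.*

By the law of large numbers, the hypothesis holds if $W_n/n$ converges in probability to a finite constant. It also holds if $W_n/n^\nu$ converges in probability to a positive finite constant for some $\nu>1$. These are the two regimes of [15].

## 4 Proofs

Until the proof of Theorem 3.6, $X$ is isotropic and log-concave. Put $w_0=1$ and $w_j=n^{\lfloor(j-1)/2\rfloor/2}$ for $j\ge1$. These weights are non-decreasing, with $w_1=w_2=1$ and $w_3=w_4=\sqrt n$. The threshold $\sqrt n$ in Theorem 3.2 comes from the inequality
$$\sqrt q\,w_j\le q^{j/2}\qquad(j\ge1,\ q\ge\sqrt n).\tag{4.1}$$

**Lemma 4.1.** *We have $|M_j|\le Cw_j$ for all $j$, and $|M_j(u,\cdot,\dots,\cdot)|\le C|u|$ for $j\in\{3,4\}$. For tensors $S_1,\dots,S_l$ of orders $j_1,\dots,j_l$,*
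$$\mathbb E|P_{S_1\otimes\dots\otimes S_l}(X)|\le C\prod_{a=1}^lw_{j_a}|S_a|.\tag{4.2}$$

*Proof.* Let $S$ have order $j$. Since $P_S$ depends only on the symmetrization of $S$, we may take $S$ symmetric. Then $\nabla^aP_S$ is $j!/(j-a)!$ times the contraction of $S$ with $H_{j-a}$, so $|\mathbb E\nabla^aP_S(X)|\le C|S||M_{j-a}|$. Proposition 2.1(a), applied to each entry, gives
$$\|\nabla^aP_S(X)\|_2\le|\mathbb E\nabla^aP_S(X)|+C\|\nabla^{a+1}P_S(X)\|_2 .$$
By downward induction on $a$,
$$\|\nabla^aP_S(X)\|_2\le C|S|\max_{i\le j-a}|M_i|\qquad(0\le a\le j).\tag{4.3}$$

Now let $j\ge3$, let $u$ be a unit vector, and let $S$ be a unit tensor of order $j-1$. The Hermite recursion reads $P_{u\otimes S}(x)=\langle u,x\rangle P_S(x)-\partial_uP_S(x)$. As $\langle u,X\rangle$ is centred with variance one, Proposition 2.1(a) and (4.3) give
$$|\langle M_j,u\otimes S\rangle|\le\sqrt{\operatorname{Var}P_S(X)}+\|\nabla P_S(X)\|_2\le C\max_{i\le j-2}|M_i| .$$
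For $j=3,4$ this is the second assertion. Taking the supremum over $S$ and summing squares over $u=e_1,\dots,e_n$ gives $|M_j|\le C\sqrt n\max_{i\le j-2}|M_i|$. Since $w_j=\sqrt n\,w_{j-2}$, the first assertion follows by induction.

For (4.2) we use the identity
$$P_{S_1\otimes\dots\otimes S_l}(x)=\exp\Big(-\sum_{a<b}\langle\nabla_{x_a},\nabla_{x_b}\rangle\Big)\prod_aP_{S_a}(x_a)\Big|_{x_1=\dots=x_l=x}.$$
By linearity it is enough to check it for $S_a=z_a^{\otimes j_a}$. In that case it follows by comparing homogeneous parts in
$$e^{\langle\sum z_a,x\rangle-|\sum z_a|^2/2}=e^{-\sum_{a<b}\langle z_a,z_b\rangle}\prod_ae^{\langle z_a,x\rangle-|z_a|^2/2}.$$

The identity writes $P_{S_1\otimes\dots\otimes S_l}(x)$ as a linear combination of boundedly many complete contractions of tensors $\nabla^{i_1}P_{S_1}(x),\dots,\nabla^{i_l}P_{S_l}(x)$. No tensor is contracted with itself. Such a contraction is at most the product of the norms, as one sees by merging two tensors at a time along all their common indices and using Cauchy–Schwarz. By Hölder's inequality and Proposition 2.1(c), applied to $|\nabla^{i_a}P_{S_a}|^2$, the expectation of this product is at most $C\prod_a\|\nabla^{i_a}P_{S_a}(X)\|_2$. Now use (4.3). ∎

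The next lemma is a Taylor estimate at a Gaussian point. Its remainder involves only Laplacians and derivatives in independent directions.

**Lemma 4.2.** *Let $q\ge2$ and $0\le\tau\le1/(2\sqrt q)$. Let $R:\mathbb R^n\to\mathbb C$ be smooth, with each derivative $O(e^{|z|^2})$, and suppose that its derivatives of orders $0,\dots,r$ vanish at the origin. Put*
$$N_{a,b}=\sup_{0\le s\le\tau}\big\|(\partial_{g_1}\cdots\partial_{g_a}\Delta^bR)(sg)\big\|_q .$$
*Then*
$$\|R(\tau g)\|_q\le C\sum_{a+2b\in\{r+1,r+2\}}\tau^{a+2b}N_{a,b}.$$

*Proof.* Let $a+2b\le r$, fix $g_1,\dots,g_a$, and put $F=\partial_{g_1}\cdots\partial_{g_a}\Delta^bR$. Since $F(0)=0$, Gaussian integration by parts gives $\mathbb EF(sg)=\int_0^st\,\mathbb E(\Delta F)(tg)\,dt$. Bound $F(sg)-\mathbb EF(sg)$ by Proposition 2.2(a), and then take the $L^q$-norm in $g_1,\dots,g_a$. This yields
$$N_{a,b}\le\frac\pi2\,\tau N_{a+1,b}+\frac{\tau^2}2N_{a,b+1}.$$
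Iterate, starting from $N_{0,0}$, until $a+2b>r$. ∎

Let $\chi(z)=\mathbb Ee^{i\langle z,X\rangle}$ and $\psi(z)=e^{|z|^2/2}\chi(z)$. The Taylor polynomial of $\psi$ of degree $r$ is
$$\psi_r(z)=\sum_{j\le r}\frac{i^j}{j!}\langle M_j,z^{\otimes j}\rangle .$$
From now on we write $\rho=\sqrt{q/n}$.

**Lemma 4.3.** *If $q\ge\max\{2,\sqrt n\}$, then*
$$\big\|(\psi-\psi_r)(tg/\sqrt n)\big\|_q\le C\rho^{r+1}e^{3t^2}\qquad\text{for }0\le t\le\frac1{2\rho},\tag{4.4}$$
$$\|V^{\otimes j}M_j\|_q\le C\rho^j\qquad\text{for }j\ge3.\tag{4.5}$$
*Moreover, for every $q\ge2$,*
$$\|G^{\otimes3}M_3\|_q+n^{3/2}\|V^{\otimes3}M_3\|_q\le C\big(\sqrt{nq}+q^{3/2}\big).\tag{4.6}$$

*Proof.* We have
$$\psi(z+y)=e^{|z|^2/2}\,e^{\langle z,y\rangle}\,\mathbb E\big[e^{i\langle z,X\rangle}e^{i\langle y,X\rangle+|y|^2/2}\big],$$
and the $j$-th derivative of $y\mapsto e^{i\langle y,X\rangle+|y|^2/2}$ at $0$ is $i^jH_j(X)$. Differentiate in $y$ at $0$ by the Leibniz rule and pair the result with $S_1\otimes\dots\otimes S_l$. A derivative falling on $e^{\langle z,y\rangle}$ contracts one index of some $S_a$ with $z$. This lowers the order of $S_a$ and multiplies its norm by at most $|z|$. Thus (4.2) gives, for $j=j_1+\dots+j_l$,
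$$|\langle\nabla^j\psi(z),S_1\otimes\dots\otimes S_l\rangle|\le Ce^{|z|^2}\prod_aw_{j_a}|S_a|.\tag{4.7}$$

A Laplacian is a pairing with $I_n$, for which $w_2|I_n|=\sqrt n\le q$. Apply Proposition 2.2(b) to the real and imaginary parts of $\nabla^a\Delta^b\psi(z)$. By (4.7) and (4.1), for fixed $z$,
$$\|\partial_{g_1}\cdots\partial_{g_a}\Delta^b\psi(z)\|_q\le Ce^{|z|^2}n^{b/2}\sum_\pi\prod_{E\in\pi}\big(\sqrt q\,w_{\#E}\big)\le Ce^{|z|^2}q^{(a+2b)/2}.\tag{4.8}$$

Use Lemma 4.2 with $R=\psi-\psi_r$ and $\tau=t/\sqrt n$. The derivatives of $R$ of order greater than $r$ are those of $\psi$. Since $q\tau^2\le1/4$,
$$\|e^{\tau^2|g|^2}\|_q=(1-2q\tau^2)^{-n/(2q)}\le e^{2t^2}.$$
The left side of (4.4) is therefore at most $C(t\rho)^{r+1}e^{2t^2}$, which proves (4.4).

Next apply Lemma 4.2 to the homogeneous polynomial $\langle M_j,z^{\otimes j}\rangle$, with $r=j-1$. Its $j$-th derivative is a constant multiple of $\nabla^j\psi(0)$. By homogeneity, (4.8) gives $\|\langle M_j,g^{\otimes j}\rangle\|_q\le Cq^{j/2}$. For $j=3$ only $(a,b)=(3,0)$ and $(1,1)$ contribute. The first inequality in (4.8), which holds for all $q\ge2$, then gives the bound $C(\sqrt{nq}+q^{3/2})$.

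To pass to $G$ and $V$, note that $|S|\le C\int_{\mathbb S^{k-1}}|\langle S,\xi^{\otimes j}\rangle|\,d\xi$ on the finite-dimensional space $\mathrm{Sym}^j$. For a unit vector $\xi$, the vectors $G^T\xi$ and $V^T\xi$ are distributed as $g$ and $g/|g|$. Finally, $g/|g|$ is independent of $|g|$, and $\||g|^j\|_q\ge n^{j/2}$. ∎

**Lemma 4.4.** *There is $c_0>0$ such that, if $q$ is an even integer, $\rho^2\le1/(k+1)$ and $t_0\ge0$, then*
$$\int_{\{\xi\in\mathbb R^k:|\xi|>t_0\}}\big\|\chi(|\xi|g/\sqrt n)\big\|_q\,d\xi\le C\big(e^{-c_0t_0^2}+\rho^{-k}e^{-1/\rho^2}\big).$$

*Proof.* Let $Y=q^{-1/2}\sum_{j=1}^q(-1)^jX_j$, where the $X_j$ are independent copies of $X$. Then $Y$ is isotropic and log-concave, and $|\chi(z)|^q=\mathbb Ee^{i\sqrt q\langle z,Y\rangle}$. Integrating in $g$ gives
$$\mathbb E|\chi(tg/\sqrt n)|^q=\mathbb Ee^{-t^2\rho^2|Y|^2/2}.$$
By Proposition 2.1(b), this is at most $(C_1/(t\rho))^n$. The same density bound gives $\mathbb P(|Y|^2\le2cn)\le e^{-n}$ for small $c$, so the expectation is also at most $e^{-ct^2q}+e^{-n}$. Hence
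$$\|\chi(tg/\sqrt n)\|_q\le\min\Big\{e^{-ct^2}+e^{-1/\rho^2},\ \Big(\frac{C_1}{t\rho}\Big)^{1/\rho^2}\Big\}.$$
Integrate the first bound for $|\xi|\le eC_1/\rho$ and the second for larger $|\xi|$. ∎

*Proof of Theorem 3.2.* By (4.2), $|\langle M_j,z^{\otimes j}\rangle|\le C|z|^j$. The tensors $V^{\otimes j}M_j$ are therefore bounded, and so is the norm to be estimated. We may thus assume that $\rho$ is smaller than any prescribed constant depending on $k$ and $r$. Rounding up, we may also assume that $q$ is an even integer.

We first expand to a higher order, which absorbs the loss in (4.4). Put
$$K=2(r+2)/c_0,\qquad t_0^2=K\log(1/\rho),\qquad r'=\lceil r+2+3K\rceil,$$
and let $\mathcal R(z)=\chi(z)-e^{-|z|^2/2}\psi_{r'}(z)$. We have $|\mathcal R|\le|\psi-\psi_{r'}|$ and $t_0\le1/(2\rho)$. So (4.4) gives
$$\int_{|\xi|\le t_0}\|\mathcal R(G^T\xi/\sqrt n)\|_q\,d\xi\le Ct_0^k\rho^{r'+1-3K}\le C\rho^{r+2}.$$
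For $|\xi|>t_0$ we use $|\mathcal R(z)|\le|\chi(z)|+Ce^{-|z|^2/4}$. The function $e^{-|z|^2/4}$ is the standard Gaussian characteristic function at $z/\sqrt2$. Lemma 4.4 thus applies to both terms, and bounds the remaining integral by
$$C\big(e^{-c_0t_0^2/2}+\rho^{-k}e^{-1/\rho^2}\big)\le C\rho^{r+2}.$$

By (2.2) and a change of variables,
$$\int|\mathcal R(G^T\xi/\sqrt n)|\,d\xi=\frac1{\det\Sigma}\int|\mathcal R(V^T\xi)|\,d\xi .$$
The two factors on the right are independent. Hadamard's inequality gives $\mathbb E\det\Sigma^2\le1$, so $\|1/\det\Sigma\|_q\ge1$ by Jensen's inequality. Minkowski's inequality now yields
$$\Big\|\int|\mathcal R(V^T\xi)|\,d\xi\Big\|_q\le C\rho^{r+2}.$$

By (2.1), $\mathcal R(V^T\xi)$ is the Fourier transform of $e_V:=f_V-\phi-\sum_{j=3}^{r'}h_{V^{\otimes j}M_j}$. The last integral therefore bounds $\|e_V\|_{L^\infty}$. The ball of radius $\rho^{-1/k}$ has volume $C/\rho$. Outside this ball the integral of $|e_V|$ is at most $C\rho^{r+1}$, because $\int|x|^{k(r+1)}|e_V(x)|\,dx\le C$ for every $V$. Hence the random variable $\|e_V\|_{L^1}$ has $L^q$-norm at most $C\rho^{r+1}$.

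By (4.5), the terms with $r<j\le r'$ obey the same bound. Markov's inequality, in the form $\mathbb P(|\xi|>e\|\xi\|_q)\le e^{-q}$, finishes the proof. ∎

*Proof of Theorem 3.1.* We may assume $\varepsilon\le1$. Let $2\le q\le n$. Apply Theorem 3.2 with $r=3$ at the level $\max\{q,\sqrt n\}$. With probability at least $1-e^{-q}$,
$$d_V\le C\Big(|V^{\otimes3}M_3|+\frac1n+\frac{q^2}{n^2}\Big).$$
If $M_3=0$, take $q=c'n\sqrt\varepsilon$ with $c'$ small. In general, (4.6) shows that
$$d_V\le C\big(\sqrt q/n+(q/n)^{3/2}\big)$$
with probability at least $1-2e^{-q}\ge1-e^{-q/2}$, and we take $q=c'\min\{n^2\varepsilon^2,n\varepsilon^{2/3}\}$. In both cases $q\ge2$ and the bound on $d_V$ is at most $\varepsilon$, once $n\varepsilon$ exceeds a large constant. ∎

We turn to Theorem 3.3 and assume (A) or (B). For $Y\in\mathbb R^{k\times n}$ write $\mathcal T(Y)=Y^{\otimes r}M_r$. In view of Proposition 2.2(d), we need to know how this polynomial responds to a drift.

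Let $B$ be a standard Brownian motion in $\mathbb R^{k\times n}$, and let $\mathcal H=L^2([0,1];\mathbb R^{k\times n})$. For a progressively measurable $u$, put
$$U_s=\int_0^su_t\,dt,\qquad U=U_1,\qquad\Theta(u)=\lambda^{-1}\mathcal T(B_1+\sqrt q\,U).$$
All these objects depend on $n$. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to boundedness and convergence in probability as $n\to\infty$. By Lemma 4.1, $|M_3|+|m|\le C\sqrt n$, and the maps $\Xi_n$ are bounded and Lipschitz on bounded sets, uniformly in $n$.

**Lemma 4.5.**

(i) *If $\mathbb E\|u\|_{\mathcal H}^2=O(1)$, there are random $A,Z$ such that*
$$|A|^2+|Z|^2\le\|u\|_{\mathcal H}^2+o_{\mathbb P}(1),\qquad\Theta(u)=\Xi_n(A,Z)+o_{\mathbb P}(1).$$

(ii) *For every bounded deterministic sequence $(A,Z)$ there is $u$ such that*
$$\mathbb E\|u\|_{\mathcal H}^2\le|A|^2+|Z|^2,\qquad\Theta(u)=\Xi_n(A,Z)+o_{\mathbb P}(1).$$

*Proof in setting (B).* Take $(A,Z)=(U,0)$ in (i), and $u\equiv A$ in (ii). Each entry of $\mathcal T(B_1+\sqrt qU)-q^2\mathcal T(U)$ is a sum of terms
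$$q^{(4-j)/2}M_4(y_1,\dots,y_4),\qquad1\le j\le4,$$
where $y_1,\dots,y_j$ are rows of $B_1$, possibly repeated, and the other arguments are rows of $U$. We have $|U|=O_{\mathbb P}(1)$ and $q\gg\sqrt n$. It therefore suffices to show that $M_4(y_1,\dots,y_j,\cdot)$, as a multilinear form in the remaining arguments, has norm $O_{\mathbb P}(n^{j/4})$.

Lemma 4.1 gives $|M_4(y,\cdot)|\le C|y|$ for vectors $y$, and $|M_4(S,\cdot)|\le C|S|$ for matrices $S$. For $j=1$, view $M_4(y_1,\cdot)$ as an $n\times n^2$ matrix. These two bounds are the hypotheses of Proposition 2.2(c) with $v=C$, so its operator norm is $O_{\mathbb P}(\sqrt{\log n})$. For $j\ge2$, expansion into Hermite polynomials of the entries of $B_1$ gives
$$\mathbb E|M_4(y_1,\dots,y_j,\cdot)|^2\le C\sum_{0\le b\le j/2}|M_4(I_n^{\otimes b},\cdot)|^2\le Cn^{j/2}.$$
Indeed, the terms with $b=0,1$ are at most $Cn$, and the term with $b=2$ is at most $Cn^2$.

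*Proof in setting (A).* Let $(S_\alpha)$ be an orthonormal basis of $\mathrm{Sym}^3$. Regard $T_\alpha=S_\alpha\otimes M_3$ as a symmetric trilinear form on $\mathbb R^{k\times n}$, so that
$$\langle S_\alpha,\mathcal T(Y)\rangle=T_\alpha(Y,Y,Y),\qquad\langle T_\alpha,T_\beta\rangle=\delta_{\alpha\beta}|M_3|^2 .$$
Write $T_\alpha[Y]$ for the symmetric matrix $T_\alpha(Y,\cdot,\cdot)$. Define $m_\alpha$ by $\langle m_\alpha,Y\rangle=\operatorname{tr}T_\alpha[Y]$, and put $\sigma=\sqrt6|M_3|$. With $Z_\alpha=\langle S_\alpha,Z\rangle$,
$$\lambda\langle S_\alpha,\Xi_n(A,Z)\rangle=q^{3/2}T_\alpha(A,A,A)+3\sqrt q\langle m_\alpha,A\rangle+\sqrt q\,\sigma Z_\alpha .\tag{4.9}$$
Lemma 4.1 and Proposition 2.2(c) give, for $s\le1$,
$$|T_\alpha[Y]|\le C|Y|,\qquad|m_\alpha|\le C\sqrt n,\qquad\mathbb E\|T_\alpha[B_s]\|_{\rm op}^4\le C\log^2n .\tag{4.10}$$

*Step 1: expansion in the drift.* The process $Q_s^\alpha=3\big(T_\alpha(B_s,B_s,\cdot)-s\,m_\alpha\big)$ is a martingale with $dQ_s^\alpha=6T_\alpha[B_s]\,dB_s$. Expanding the cube,
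$$\begin{aligned}\lambda\langle S_\alpha,\Theta(u)\rangle={}&T_\alpha(B_1,B_1,B_1)+\sqrt q\,\langle Q_1^\alpha+3m_\alpha,U\rangle\\&+3q\,T_\alpha(B_1,U,U)+q^{3/2}T_\alpha(U,U,U).\end{aligned}$$
The first term is $O_{\mathbb P}(\sqrt n)$ by (4.6), and the third is $O_{\mathbb P}(q\sqrt{\log n})$ by (4.10). Both are $o_{\mathbb P}(\lambda)$, since $q\to\infty$ and $\lambda\ge2qn^{1/4}$. Integration by parts gives
$$\langle Q_1^\alpha,U\rangle=\langle Q^\alpha,u\rangle_{\mathcal H}+\int_0^1\langle U_s,dQ_s^\alpha\rangle .$$
The stochastic integral has quadratic variation at most $36\|u\|_{\mathcal H}^2\int_0^1\|T_\alpha[B_s]\|_{\rm op}^2ds$, so it is $O_{\mathbb P}(\sqrt{\log n})$. Therefore
$$\lambda\langle S_\alpha,\Theta(u)\rangle=q^{3/2}T_\alpha(U,U,U)+3\sqrt q\langle m_\alpha,U\rangle+\sqrt q\langle Q^\alpha,u\rangle_{\mathcal H}+o_{\mathbb P}(\lambda).\tag{4.11}$$

*Step 2: properties of $Q^\alpha$.* We have $\mathbb E\langle Q_s^\alpha,Q_s^\beta\rangle=18s^2\langle T_\alpha,T_\beta\rangle$, and hence $\mathbb E\langle Q^\alpha,Q^\beta\rangle_{\mathcal H}=\sigma^2\delta_{\alpha\beta}$. As a function of $B_s$, the product $\langle Q_s^\alpha,Q_s^\beta\rangle$ has gradient $6T_\alpha[B_s]Q_s^\beta+6T_\beta[B_s]Q_s^\alpha$. Proposition 2.1(c) gives $\mathbb E|Q_s^\alpha|^4\le Cn^2$. By the Gaussian Poincaré inequality and (4.10), the product has variance at most $Cn\log n$. Thus
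$$\langle Q^\alpha,Q^\beta\rangle_{\mathcal H}=\sigma^2\delta_{\alpha\beta}+O_{\mathbb P}\big(\sqrt{n\log n}\big).\tag{4.12}$$

Put $\bar Q^\beta=\int_0^1Q_s^\beta\,ds$. We claim that, for deterministic $Y$,
$$\mathbb E\langle\bar Q^\beta,Y\rangle^2\le C|Y|^2,\qquad\mathbb E\|T_\alpha[\bar Q^\beta]\|_{\rm op}\le C\log n .\tag{4.13}$$
The first bound follows from $\mathbb E\langle Q_s^\beta,Y\rangle^2=18s^2|T_\beta[Y]|^2$. For the second, Proposition 2.2(a) in the operator norm gives
$$\mathbb E\|T_\alpha[Q_s^\beta]\|_{\rm op}\le C\,\mathbb E\big\|T_\alpha\big[T_\beta[g]g'\big]\big\|_{\rm op}.$$
Given $g$, the centred Gaussian vector $T_\beta[g]g'$ has covariance dominated by that of $\|T_\beta[g]\|_{\rm op}\,g'$. By Jensen's inequality, the right side is at most $C\,\mathbb E\|T_\beta[g]\|_{\rm op}\,\mathbb E\|T_\alpha[g']\|_{\rm op}\le C\log n$.

*Step 3: choice of $A$, $Z$ and $u$.* Along those $n$ for which $\sigma\le n^{1/3}$, the terms $\sqrt q\,\sigma Z_\alpha$ in (4.9) and $\sqrt q\langle Q^\alpha,u\rangle_{\mathcal H}$ in (4.11) are $o_{\mathbb P}(\lambda)$. The choices made in setting (B) then work again.

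Along the other $n$, put $e^\alpha=Q^\alpha/\sigma$. By (4.12), $\langle e^\alpha,e^\beta\rangle_{\mathcal H}=\delta_{\alpha\beta}+o_{\mathbb P}(1)$. For (i), define
$$Z_\alpha=\langle u,e^\alpha\rangle_{\mathcal H},\qquad u'=u-\sum_\alpha Z_\alpha e^\alpha,\qquad A=\int_0^1u_s'\,ds .$$
Then
$$|A|^2+|Z|^2\le\|u'\|_{\mathcal H}^2+|Z|^2=\|u\|_{\mathcal H}^2+o_{\mathbb P}(1).$$
Since $U-A=\sigma^{-1}\sum_\beta Z_\beta\bar Q^\beta$, the bounds (4.13) give
$$\|T_\alpha[U-A]\|_{\rm op}=o_{\mathbb P}(1),\qquad\langle m_\alpha,U-A\rangle=o_{\mathbb P}(\sqrt n).$$
As $|U|$ and $|A|$ are $O_{\mathbb P}(1)$, we may replace $U$ by $A$ in (4.11). Comparison with (4.9) proves (i).

For (ii), take $u=A+\sum_\alpha Z_\alpha e^\alpha$. Since $\mathbb EQ_s^\alpha=0$, we have $\mathbb E\|u\|_{\mathcal H}^2=|A|^2+|Z|^2$. By (4.12) and (4.13), $\langle u,e^\alpha\rangle_{\mathcal H}=Z_\alpha+o_{\mathbb P}(1)$. The pair constructed from $u$ in (i) is therefore $(A,Z)+o_{\mathbb P}(1)$, and (ii) follows from the Lipschitz property of $\Xi_n$. ∎

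*Proof of Theorem 3.3.* Put $\tilde\zeta_n=h_{\mathcal T(G)/\lambda}$. We first show that, for every $\delta>0$,
$$\frac1q\log\mathbb P\big(\|\zeta_n-\tilde\zeta_n\|_{L^1}>\delta\big)\to-\infty .\tag{4.14}$$
Fix $L'\ge1$, and apply Theorem 3.2 at the level $\max\{L'q,\sqrt n\}$. In both settings the remainder is $o(\lambda n^{-r/2})$. So, outside probability $e^{-L'q}$, the function $\zeta_n$ is within $o(1)$ of $h_S$, where $S=n^{r/2}\mathcal T(V)/\lambda$. By (4.6) or (4.5), $|S|\le C_{L'}$ outside probability $e^{-L'q}$. By (2.2), $\mathcal T(G)/\lambda=\Sigma^{\otimes r}S$. For each $t>0$, the probability that $\|\Sigma-I_k\|_{\rm op}>t$ is exponentially small in $n$, and $n\gg q$. This proves (4.14).

Next let $F_n:\mathrm{Sym}^r\to[0,L']$ be any uniformly Lipschitz sequence, and put
$$I_n=\inf_{A,Z}\Big\{F_n(\Xi_n(A,Z))+\frac{|A|^2+|Z|^2}2\Big\}\in[0,L'].$$
We claim that
$$-\frac1q\log\mathbb Ee^{-qF_n(\mathcal T(G)/\lambda)}=\inf_u\mathbb E\Big[F_n(\Theta(u))+\frac12\|u\|_{\mathcal H}^2\Big]=I_n+o(1).\tag{4.15}$$
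The first equality is Proposition 2.2(d). Near-minimizers for $I_n$ are bounded, so Lemma 4.5(ii) gives "$\le$" in the second. Near-minimizing drifts satisfy $\mathbb E\|u\|_{\mathcal H}^2=O(1)$. For them, Lemma 4.5(i) shows that the positive part of
$$I_n-F_n(\Theta(u))-\tfrac12\|u\|_{\mathcal H}^2$$
tends to zero in probability. It is bounded by $L'$, so its expectation tends to zero as well. This gives "$\ge$".

For non-empty $\Gamma$, take $F_n(S)=L'\min\{1,\operatorname{dist}(h_S,\Gamma)/\delta\}$. Then $\min\{J_n(\Gamma_\delta),L'\}\le I_n\le J_n(\Gamma)$, and
$$\mathbb P(\tilde\zeta_n\in\Gamma)\le\mathbb Ee^{-qF_n(\mathcal T(G)/\lambda)}\le\mathbb P(\tilde\zeta_n\in\Gamma_\delta)+e^{-qL'} .$$
The set $\Gamma$ may depend on $n$, so the error in (4.15) is uniform in $\Gamma$. Choosing $L'=L+1$ proves both bounds for $\tilde\zeta_n$. Since $\delta$ and $L$ are arbitrary, (4.14) transfers them to $\zeta_n$. ∎

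*Proof of Corollary 3.4.* For $k=1$, the tensors in $\mathrm{Sym}^r$ are numbers, and $\frac12\|h_S\|_{L^1}=c_r|S|$. Let $\Lambda_n(R)$ be the maximum of $|\Xi_n(A,Z)|$ over $|A|^2+Z^2\le R^2$.

* In (i), use (A) with $q=n^2\varepsilon_n^2\ll\sqrt n$. Then $\Lambda_n(R)\to R\sqrt v$.
* In (ii), use (A) with $q=n\varepsilon_n^{2/3}\gg\sqrt n$. Then $\Lambda_n(R)\to sR^3$.
* In (iii), use (B) with $q=n\sqrt{\varepsilon_n}$. Then $\Lambda_n(R)\to sR^4$.

In each case $\lambda n^{-r/2}=(1+o(1))\varepsilon_n$. Apply Theorem 3.3 to the sets $\{h:\frac12\|h\|_{L^1}\ge t\}$, and let $t\to1$ from either side. This gives $q^{-1}\log\Pi_n\to-R^2/2$, where $R$ solves $c_r\lim_n\Lambda_n(R)=1$. If the limit of $\Lambda_n$ vanishes identically, it gives $-\infty$.

In (iv), $M_3=2\sum_ie_i^{\otimes3}$ and $m=(2,\dots,2)$. With $q=\sqrt n$ we have $\lambda n^{-3/2}=2n^{-3/4}$ and
$$2\,\Xi_n(A,Z)=2\sum_iA_i^3+\frac6{\sqrt n}\sum_iA_i+\sqrt{24}\,Z .$$
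For bounded $A$, removing the component along $(1,\dots,1)$ changes $\sum_iA_i^3$ by $O(n^{-1/2})$. Hence
$$2\Lambda_n(R)\to\max\{2y^3+\sqrt{60}\,z:\ y^2+z^2\le R^2\}.$$
The rate is $R^2/2$ for the value of $R$ at which this limit equals $x$, and that is the stated minimum. ∎

*Proof of Corollary 3.5.* A centred log-concave variable $\xi$ of variance one satisfies $|\mathbb E\xi^3|\le2$ [9]. If it is symmetric, then also $1\le\mathbb E\xi^4\le6$ [14]. Thus $s_3\le2$, and $s_4\le3$ in the symmetric case. The upper bounds follow from Corollary 3.4(ii) and (iii), applied along subsequences of near-maximizers on which $s_3$ or $s_4$ converges.

The marginal of the simplex in the direction of a vertex is a standardized $\mathrm{Beta}(1,n)$ variable, whose skewness tends to $2$. A coordinate of the isotropic cross-polytope converges, with all moments, to a Laplace variable with fourth moment $6$. So $s_3\to2$ and $s_4\to3$, respectively. ∎

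*Proof of Theorem 3.6.* Let $X^{\rm u}/\omega_n$ be uniform on the $\ell_p^n$-ball, and let $X^{\rm c}/\omega_n$ follow the cone measure. Denote the projected densities by $f_V^{\rm u}$ and $f_V^{\rm c}$. For $n>k$ the latter exists almost surely by the coarea formula, because $V$ almost surely maps almost every tangent hyperplane of the $\ell_p^n$-sphere onto $\mathbb R^k$.

*The uniform distribution.* The vector $X^{\rm u}$ falls under (B). Its symmetries give
$$\langle M_4,z^{\otimes4}\rangle=\big(\mathbb E(X_1^{\rm u})^4-3b_n\big)\sum_iz_i^4+3(b_n-1)|z|^4,\qquad b_n=\mathbb E(X_1^{\rm u}X_2^{\rm u})^2 .$$
By the representation in Section 2, $(X_1^{\rm u},X_2^{\rm u})$ converges in law to $(\eta_1,\eta_2)$ rescaled to unit variances. The moments converge by Proposition 2.1(c). Thus $b_n\to1$ and $\mathbb E(X_1^{\rm u})^4\to\kappa_p+3$. If $x_1,\dots,x_n$ are the columns of $A$, it follows that
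$$\Xi_n(A,Z)=\kappa_p\sum_jx_j^{\otimes4}+o(1)|A|^4 .$$

Let $\mathcal K_R$ be the set of functions $\frac{\kappa_p}{24}\sum_{j\ge1}\partial_{x_j}^4\phi$ with $\sum_j|x_j|^2\le2R$. When the $x_j$ are ordered by decreasing length, $\sum_{j>l}|x_j|^4\le4R^2/l$. By a diagonal argument $\mathcal K_R$ is compact, and by scaling it equals $\{J\le R\}$. Since $h_{x^{\otimes4}}=\frac1{24}\partial_x^4\phi$, the same tail bound shows that $\{h_{\Xi_n(A,0)}:|A|^2\le2R\}$ converges to $\mathcal K_R$ in the Hausdorff distance.

If a closed set $\Gamma$ misses $\mathcal K_R$, then $J_n(\Gamma_\delta)\ge R$ for small $\delta$ and large $n$. If $h\in\mathcal K_R$, then $J_n(\{h\}_\delta)\le R$ for large $n$. Theorem 3.3 now gives the LDP for $(n/q)^2(f_V^{\rm u}-\phi)$.

*The cone measure.* Fix $V$ and a continuous $F$ with $|F|\le1$, and put $\Phi(s)=\mathbb EF(sVX^{\rm u})$. In polar coordinates,
$$s^n\Phi(s)=\int_0^snt^{n-1}\,\mathbb EF(tVX^{\rm c})\,dt,$$
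so $\mathbb EF(VX^{\rm c})=\Phi(1)+\Phi'(1)/n$. As $f_V^{\rm u}$ is even and log-concave, the density of $sVX^{\rm u}$ is at most $s^{-k}f_V^{\rm u}$ for $s<1$. Hence $|\Phi(s)-\Phi(1)|\le2(s^{-k}-1)$, which gives $|\Phi'(1)|\le2k$. Consequently
$$\|f_V^{\rm c}-f_V^{\rm u}\|_{L^1}\le2k/n\ll(q/n)^2,$$
and $\zeta_n^{\rm c}:=(n/q)^2(f_V^{\rm c}-\phi)$ satisfies the same LDP.

*The general case.* Now $X$ is distributed as $R_nX^{\rm c}$, with independent factors. Therefore
$$(n/q)^2(f_V-\phi_n)=\mathcal D_n\zeta_n^{\rm c},\qquad\text{where}\quad\mathcal D_nh(x)=\mathbb E\big[R_n^{-k}h(x/R_n)\big].$$
The operators $\mathcal D_n$ are contractions of $L^1$. They converge strongly to the identity because $R_n\to1$ in probability, and so they converge uniformly on each $\mathcal K_R$. For large $n$, the event $\|\mathcal D_n\zeta_n^{\rm c}-\zeta_n^{\rm c}\|_{L^1}>3\delta$ thus forces $\zeta_n^{\rm c}\notin(\mathcal K_R)_\delta$, which has probability at most $e^{-(R-o(1))q}$. Since $R$ is arbitrary, the two sequences are exponentially equivalent, and [11, Theorem 4.2.13] completes the proof. ∎
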